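\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\title{Almost-Egalitarian Allocation of XOS Goods and Additive Bads, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We study the division of indivisible objects among agents who have fractionally subadditive (XOS) values for goods and additive costs for bads.
We prove that every fractional allocation, given as a distribution over bundles for each agent, can be rounded so that \emph{every} agent gets at least $1/15$ of her fractional value for goods, minus her fractional cost for bads, minus the absolute value of one object.
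The rounding takes deterministic polynomial time with clause queries.
If demand queries are also available and all objects are goods, then each agent can be given $1/15$ of the egalitarian value minus one object, and the restricted Santa Claus problem with XOS valuations has a $50$-approximation.
We also replace the factor $O(\log\log m)$ by $9$ in the matching theorem of Bamas, Garg and Rohwedder for regular non-uniform hypergraphs.

The main tool is a selection theorem. Suppose each agent has a random option, and each option suffers total expected harm at most $1$ from the other agents. Then one can choose the options and order the agents so that everyone suffers harm less than $4$ from those ahead of her. No bound is needed on the harm that an option \emph{causes}.
\end{abstract}
\newpage

\section{Introduction}
We want to divide indivisible objects among agents so that even the worst-off agent does well. An allocation that maximizes the lowest utility is called \emph{egalitarian}, and computing one is NP-hard. For additive valuations there is a satisfying substitute: compute a fractional egalitarian allocation, and round it at a loss of one object per agent. This works for bads \cite{LST90}, for goods \cite{BD05}, and, as Jacobovich and Segal-Halevi \cite{JS23} showed, for any mixture of the two.

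Often, however, the value of a good depends on what it is used for. A laboratory may have several candidate projects and staff for only one of them. Each project assigns its own values to pieces of equipment, and a bundle is worth what the best project can make of it. Such a valuation, a maximum of additive functions, is called \emph{XOS} or \emph{fractionally subadditive}. The class contains all monotone submodular valuations. We ask how much of the one-object guarantee survives in this setting.

A fractional allocation now gives each agent a distribution over bundles, such that each object is used once in expectation. A multiplicative loss is unavoidable (Section \ref{sub:limits}). If all agents draw their bundles independently, then \emph{most} of them can keep a constant fraction of their value, but egalitarian fairness needs \emph{all} of them to do so. It is not clear how to repair the unlucky agents, since one new bundle may ruin the bundles of arbitrarily many others.

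We show that a constant fraction can nevertheless be guaranteed to everyone. Let agent $i$ have utility $u_i=g_i-c_i$, where $g_i$ is an XOS value for her goods and $c_i$ is an additive cost for her bads. For every fractional allocation $y$ we find a discrete allocation $Z$ with
\[
u_i(Z_i)\;\ge\;\frac{g_i(y)}{15}-c_i(y)-\max_{o}|u_i(\{o\})|
\qquad\text{for every agent } i
\]
(Theorem \ref{thm:main}). The algorithm has four steps.

\begin{enumerate}
\item Compute a fair fractional allocation, unless one is given. Only this step needs demand queries. See Section \ref{sub:fractional}.

\item Choose one bundle for each agent, and arrange the agents in a queue, so that nobody's bundle is heavily claimed by the agents ahead of her. The procedure is simple: an agent who has been harmed too much draws a new bundle and moves to the front. Our main technical result is that each agent draws at most twice in expectation. See Section \ref{sub:queue}.

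\item Split each contested good fractionally among its claimants, giving more to those near the front of the queue. See Section \ref{sub:share}.

\item Each agent is now committed to one additive function. Round the resulting additive instance as in \cite{JS23}. See Section \ref{sub:round}.
\end{enumerate}

Two earlier results are closest to ours. Chekuri, Kulkarni, Mehta and Vondr\'ak \cite{CKMV25} extended one-object rounding to monotone submodular valuations, by an argument specific to that class. Bamas, Garg and Rohwedder \cite{BGR20,BGR21} chose one bundle per agent from bundles of different sizes, with a loss that is doubly logarithmic in the size of the instance. To our knowledge, no constant factor was known for XOS valuations and general fractional allocations. Section \ref{sec:related} gives a fuller comparison.

Steps 2--4 accept any fractional allocation, so they serve other objectives too. In Section \ref{sub:applications} we use them to reduce the factor in the hypergraph matching theorem of \cite{BGR20} to $9$. We also obtain, with demand and clause queries, a $50$-approximation for the restricted Santa Claus problem with XOS valuations.

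\section{Preliminaries}
There is a set $A$ of $n$ agents and a set $O$ of $m$ objects. For a vector $a\in\mathbb{R}^O$ and a bundle $S\subseteq O$, write $a(S)=\sum_{o\in S}a_o$.

Agent $i$ regards the objects in some set $G_i\subseteq O$ as \emph{goods} (possibly of no value), and the others as \emph{bads}. Her utility is $u_i(S)=g_i(S)-c_i(S)$. The cost vector $c_i\in\mathbb{R}^O_{\ge0}$ vanishes on $G_i$, and
\[
g_i(S)=\max_{a\in\mathcal{C}_i}a(S),
\]
where $\mathcal{C}_i$ is a finite nonempty set of nonnegative vectors that vanish outside $G_i$. These vectors are called \emph{clauses}. We write $\mu_i=\max_{o\in O}|u_i(\{o\})|$.

There may be exponentially many clauses, so we use the two standard kinds of query. A \emph{clause query} takes a bundle $S$ and returns a clause $a\in\mathcal{C}_i$ with $a(S)=g_i(S)$. A \emph{demand query} takes prices $\pi\in\mathbb{R}^O_{\ge 0}$ and returns a bundle maximizing $g_i(S)-\pi(S)$. Both are easy to answer when the clauses are listed explicitly. In statements about running time, the clauses and costs are scaled to be integers, all other data are rational, and ``polynomial'' includes their bit length.

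A \emph{discrete allocation} is a partition $Z=(Z_i)_{i\in A}$ of $O$. The \emph{egalitarian value} is $\OPT=\max_Z\min_i u_i(Z_i)$.

A \emph{fractional allocation} $y$ consists of a probability distribution $(y_{iS})_{S\subseteq O}$ for each agent $i$, such that the marginals $x_{io}=\sum_{S\ni o}y_{iS}$ satisfy
\[
\sum_{i\in A}x_{io}=1\qquad\text{for all } o\in O .
\]
If only $\sum_i x_{io}\le1$ is required, we call $y$ \emph{partial}. As an input, $y$ is given by its nonzero entries. We write $g_i(y)=\sum_S y_{iS}\,g_i(S)$ and $c_i(y)=\sum_o c_{io}x_{io}$. Every lottery over discrete allocations induces a fractional allocation.

We use the following result for additive valuations.

\begin{lemma}[{\cite[Theorems 1 and 3]{JS23}}]
\label{lem:additive}
Let $w_i\in\mathbb{R}^O$, for $i\in A$, be additive valuations with arbitrary signs. Let $z\in[0,1]^{A\times O}$ satisfy $\sum_i z_{io}=1$ for all $o$. In polynomial time one can find a discrete allocation $Z$ such that
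\[
w_i(Z_i)\ge\sum_o w_{io}z_{io}-\max_o|w_{io}|\qquad\text{for all } i\in A.
\]
\end{lemma}

\section{The Algorithm}
\subsection{Computing a fractional allocation}
\label{sub:fractional}
For the egalitarian objective we solve the following linear program, which anticipates the loss in the later steps:
\begin{align*}
\tag{*}
\text{maximize}\quad & t\\
\text{subject to}\quad
&\sum_S y_{iS}\big(g_i(S)/15-c_i(S)\big)\ge t &&\text{for all } i\in A,\\
&\sum_S y_{iS}=1 &&\text{for all } i\in A,\\
&\sum_i\sum_{S\ni o}y_{iS}=1 &&\text{for all } o\in O,\\
&y\ge0 .
\end{align*}
Its dual has variables $\eta_i\ge0$, $\rho_i$ and $\pi_o$. Apart from $\sum_i\eta_i=1$, the dual constraints are
\[
\rho_i\;\ge\;\eta_i\, g_i(S)/15-\sum_{o\in S}(\pi_o+\eta_ic_{io})\qquad\text{for all } i\in A,\ S\subseteq O .
\]
The right-hand side is trivial to maximize over $S$ when $\eta_i=0$. Otherwise one demand query suffices: since $g_i$ is monotone, we may treat negative prices as zero and add the negatively priced objects to the answer. Hence the ellipsoid method finds an optimal $y$, with polynomially many nonzero entries, in polynomial time \cite{GLS88}.

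\subsection{Choosing one option for each agent}
\label{sub:queue}
This step does not refer to objects at all. Each agent $i$ has a finite set $\Sigma_i$ of \emph{options} and a probability distribution $p_i$ on it. For options $\sigma\in\Sigma_i$ and $\tau\in\Sigma_k$ of different agents, a number $h(\sigma,\tau)\ge0$ measures the \emph{harm} that $\tau$ does to $\sigma$. It need not be symmetric. Write
\[
\bar h(\sigma,k)=\E_{\tau\sim p_k}\,h(\sigma,\tau).
\]
Our only assumption is that
\begin{equation}
\label{eq:rows}
\sum_{k\ne i}\bar h(\sigma,k)\le1\qquad\text{for all } i\in A,\ \sigma\in\Sigma_i .
\end{equation}

\subsubsection{The randomized procedure}
In Algorithm \ref{alg:front}, each agent is either \emph{waiting} or \emph{settled}. A settled agent $i$ holds an option $\sigma_i$, and a counter $d_i$ of the harm done to it since she drew it.

\begin{algorithm}[H]
\SetAlgoLined
\SetKwInOut{Input}{Input}
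\SetKwInOut{Output}{Output}
\Input{Options, distributions and harms satisfying \eqref{eq:rows}.}
\Output{An option $\sigma_i\in\Sigma_i$ for each agent, and a queue of all agents.}
Mark all agents as waiting, and queue them in any order\;
\While{some agent $j$ is waiting}{
Draw $\tau\sim p_j$\;
\For{each settled agent $i$}{
$d_i:=d_i+h(\sigma_i,\tau)$\;
\lIf{$d_i\ge4$}{mark $i$ as waiting}
}
Mark $j$ as settled, with $\sigma_j:=\tau$ and $d_j:=0$\;
Move $j$ to the front of the queue\;
}
\caption{MoveToFront}
\label{alg:front}
\end{algorithm}

\medskip
One draw may unsettle everybody, so the number of waiting agents is not a useful measure of progress. Instead, we give each agent a budget for her future draws. The budget must cover both the harm she has already suffered and the harm she expects from the budgeted draws of the others.

Formally, a vector $r\in[0,2]^A$ is a \emph{reserve} for a state of the algorithm if every agent $i$ with $r_i<2$ is settled and satisfies
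\begin{equation}
\label{eq:reserve}
2r_i\;\ge\; d_i+\sum_{k\ne i}\bar h(\sigma_i,k)\,r_k .
\end{equation}
Nothing is required of an agent with $r_i=2$. In particular, the vector $(2,\ldots,2)$ is a reserve for the initial state.

\begin{lemma}
\label{lem:reserve}
Let $r$ be a reserve at the start of an iteration in which agent $j$ draws. For each $\tau\in\Sigma_j$ there is a reserve $r^\tau$ for the state reached by drawing $\tau$, such that
\[
r^\tau_j=r_j-1
\qquad\text{and}\qquad
\E_{\tau\sim p_j}\,r^\tau_i\le r_i\quad\text{for all } i\ne j .
\]
\end{lemma}

\begin{proof}
Since $j$ is waiting, $r_j=2$. Let $F=\{i: r_i<2\}$. All agents in $F$ are settled, and $j\notin F$.

Let $H$ be the $F\times F$ matrix with $H_{ik}=\bar h(\sigma_i,k)$ for $k\ne i$, and $H_{ii}=0$. By \eqref{eq:rows}, its row sums are at most $1$. So $2I-H$ is strictly diagonally dominant, and hence invertible. Define $\xi^\tau,\Delta^\tau\in\mathbb{R}^F$ by
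\[
\xi^\tau_i=h(\sigma_i,\tau)-\bar h(\sigma_i,j),
\qquad
\Delta^\tau=(2I-H)^{-1}\xi^\tau .
\]
The matrix does not depend on $\tau$, and $\E\,\xi^\tau=0$. Therefore $\E\,\Delta^\tau=0$.

Fix $\tau$, and put
\[
\tilde r_i=\begin{cases}
r_i+\Delta^\tau_i & \text{if } i\in F,\\
1 & \text{if } i=j,\\
2 & \text{otherwise,}
\end{cases}
\qquad\qquad
r^\tau_i=\min\{\tilde r_i,2\}.
\]
The two relations in the statement follow at once. It remains to check that $r^\tau$ is a reserve.

For $i\in F$, let $d'_i=d_i+h(\sigma_i,\tau)$ be the new counter. By the definition of $\Delta^\tau$ and by \eqref{eq:reserve},
\begin{equation}
\label{eq:update}
2\tilde r_i-\sum_{k\ne i}\bar h(\sigma_i,k)\,\tilde r_k
=\Big(2r_i-\sum_{k\ne i}\bar h(\sigma_i,k)\,r_k\Big)+\xi^\tau_i+\bar h(\sigma_i,j)
\;\ge\; d'_i .
\end{equation}

We first show that $\tilde r\ge0$. Suppose its smallest entry $\tilde r_i$ is negative. Then $i\in F$, and \eqref{eq:update} and \eqref{eq:rows} give
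\[
2\tilde r_i\;\ge\;\tilde r_i\sum_{k\ne i}\bar h(\sigma_i,k)\;\ge\;\tilde r_i ,
\]
a contradiction. So $r^\tau\in[0,2]^A$.

Now let $i$ be an agent with $r^\tau_i<2$. There are two cases.
\begin{itemize}
\item Suppose $i\in F$. Then $r^\tau_i=\tilde r_i$, and $r^\tau_k\le\tilde r_k$ for all $k$. Thus \eqref{eq:update} gives $2r^\tau_i\ge d'_i+\sum_{k\ne i}\bar h(\sigma_i,k)\,r^\tau_k$. In particular $d'_i<4$, so $i$ is still settled, and \eqref{eq:reserve} holds for her.
\item Suppose $i=j$. She is now settled, with option $\tau$ and counter $0$. By \eqref{eq:rows}, $\sum_{k\ne j}\bar h(\tau,k)\,r^\tau_k\le2=2r^\tau_j$, which is \eqref{eq:reserve}. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:queue}
Assume \eqref{eq:rows}. In Algorithm \ref{alg:front}, each agent draws at most twice in expectation. The algorithm ends with probability $1$, and its output satisfies
\begin{equation}
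\label{eq:ahead}
\sum_{k\text{ ahead of }i}h(\sigma_i,\sigma_k)<4\qquad\text{for every agent } i .
\end{equation}
\end{theorem}

\begin{proof}
Start from the reserve $(2,\dots,2)$ and update it by Lemma \ref{lem:reserve}. Let $r(t)$ be the reserve after $t$ iterations, and let $N_i(t)$ be the number of draws that $i$ has made by then. Both stay constant once the algorithm has ended. By the lemma, $\E[r_i(t)+N_i(t)]$ does not increase with $t$. It starts at $2$, and $r_i(t)\ge0$, so $\E N_i(t)\le2$ for all $t$. By monotone convergence, $i$ draws at most twice in expectation, and the algorithm ends with probability $1$.

At the end, every agent $i$ is settled, so $d_i<4$. Every agent ahead of $i$ drew her final option after $i$ drew hers. Hence each term of \eqref{eq:ahead} has been added to $d_i$.
\end{proof}

\subsubsection{The deterministic procedure}
Algorithm \ref{alg:front} never computes the reserve. If we do compute it, the randomness can be removed.

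\begin{corollary}
\label{cor:det}
If the options, probabilities and harms are given explicitly and satisfy \eqref{eq:rows}, then options and a queue satisfying \eqref{eq:ahead} can be found in deterministic polynomial time.
\end{corollary}

\begin{proof}
Instead of drawing $\tau$, choose it to minimize $\sum_i r^\tau_i$. By Lemma \ref{lem:reserve}, the sum of the reserve drops by at least $1$. So there are at most $2n$ iterations. Each $\Delta^\tau$ solves a linear system whose coefficients come directly from the input. Each $r_i$ equals $1$ or $2$, plus at most $2n$ entries of such solutions. Hence all numbers have polynomial length.
\end{proof}

\subsection{Splitting the contested goods}
\label{sub:share}
We return to objects. Let $y$ be a partial fractional allocation, let $W_i\ge0$ be a \emph{target} for each agent, and let $L>0$. We say that $y$ \emph{supports the targets with spread $L$} if
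\begin{equation}
\label{eq:support}
V_i:=\sum_{S:\;g_i(S)\ge W_i/L}y_{iS}\,g_i(S)\;\ge\;W_i\qquad\text{for all } i\in A.
\end{equation}
Two cases are of particular interest.
\begin{itemize}
\item If $g_i(S)\ge W_i$ whenever $y_{iS}>0$, then \eqref{eq:support} holds with $L=1$.
\item Every $y$ supports the targets $W_i=\frac34g_i(y)$ with $L=3$. Indeed, the bundles worth less than $g_i(y)/4$ contribute at most $g_i(y)/4$ to the expectation.
\end{itemize}

Agents with $W_i=0$ do not take part in this step. For any other agent $i$, the options are the bundles $S$ with $y_{iS}>0$ and $g_i(S)\ge W_i/L$. With each option $\sigma=(i,S)$ we associate:
\begin{itemize}
\item the probability $p_i(\sigma)=y_{iS}\,g_i(S)/V_i$;
\item a vector $a^\sigma$, obtained from a clause attaining $g_i(S)$ by setting its entries outside $S$ to zero;
\item a \emph{claim} $q^\sigma_o=W_i/g_i(S)$ on each $o\in S\cap G_i$, and $q^\sigma_o=0$ on all other objects.
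\end{itemize}
Thus a more valuable bundle is drawn more often, but a smaller part of it is claimed. Every claim is at most $L$. Also, $a^\sigma(O)=g_i(S)$, and $a^\sigma(B)\le g_i(B)$ for every bundle $B$.

The harm that $\tau$ does to $\sigma=(i,S)$ is the average claim of $\tau$, weighted by $a^\sigma$:
\[
h(\sigma,\tau)=\frac{1}{g_i(S)}\sum_o a^\sigma_o\,q^\tau_o .
\]
The expected claim of agent $k$ on an object $o$ is at most $x_{ko}W_k/V_k\le x_{ko}$. Since $\sum_k x_{ko}\le1$, condition \eqref{eq:rows} holds.

Apply Corollary \ref{cor:det}. Let $\sigma_i=(i,S_i)$ be the chosen options, and abbreviate $a_i=a^{\sigma_i}$ and $q_i=q^{\sigma_i}$. For each object, lay the claims on it side by side on the half-line $[0,\infty)$, in queue order. The claim of $i$ on $o$ then starts at
\[
D_{io}=\sum_{k\text{ ahead of }i}q_{ko}.
\]
We spread the object over the half-line with a linearly decreasing density, and give each agent the part that lies over her claim. That is, with $M=8+L$,
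\[
\varphi(t)=\frac2M\max\Big\{0,\,1-\frac tM\Big\},
\qquad
z_{io}=\int_{D_{io}}^{D_{io}+q_{io}}\varphi(t)\,dt .
\]
For agents with $W_i=0$, set $a_i=0$ and $z_{io}=0$ for all $o$.

\begin{lemma}
\label{lem:share}
The shares satisfy $\sum_i z_{io}\le1$ for every object $o$, and $z_{io}=0$ whenever $o\notin G_i$. Moreover,
\[
\sum_o a_{io}z_{io}\ge\frac{W_i}{8+L}\qquad\text{for every agent } i.
\]
\end{lemma}

\begin{proof}
For a fixed object, the intervals of integration have disjoint interiors, and $\int_0^\infty\varphi=1$. An agent claims only her own goods. This proves the first sentence.

Let $W_i>0$, and put $\lambda=W_i/g_i(S_i)\le L$. If $a_{io}>0$, then $q_{io}=\lambda$. Since $\varphi(t)\ge\frac2M(1-t/M)$ for all $t$, such an object satisfies
\[
z_{io}\ge\frac{2\lambda}{M}\Big(1-\frac{D_{io}+\lambda/2}{M}\Big).
\]
We have $\sum_o a_{io}=g_i(S_i)$, and \eqref{eq:ahead} says that $\sum_o a_{io}D_{io}<4\,g_i(S_i)$. Therefore
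\[
\sum_o a_{io}z_{io}\;\ge\;\frac{2\lambda\, g_i(S_i)}{M}\Big(1-\frac{4+L/2}{M}\Big)=\frac{W_i}{M}. \qedhere
\]
\end{proof}

\subsection{Rounding to a discrete allocation}
\label{sub:round}
It remains to hand out the unclaimed parts of the objects, including the bads, and to make the allocation discrete.

\begin{algorithm}[H]
\SetAlgoLined
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{A fractional allocation $y$ that supports targets $W_i$ with spread $L$.}
\Output{A discrete allocation $Z$.}
Compute the vectors $a_i$ and the shares $z_{io}$ of Section \ref{sub:share}\;
\For{each object $o$}{
\eIf{$o$ is a good for some agent}{
Add $1-\sum_k z_{ko}$ to the share of one such agent\;
}{
Set $z_{io}:=x_{io}$ for all agents $i$\;
}
}
Apply Lemma \ref{lem:additive} to $z$ and the additive valuations $w_i:=a_i-c_i$\;
\caption{Rounding with XOS goods and additive bads}
\label{alg:round}
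\end{algorithm}

\subsubsection{Fairness up to a constant factor and one object}

\begin{theorem}
\label{thm:main}
Suppose the agents have XOS values for goods and additive costs for bads. If a fractional allocation $y$ supports targets $W_i$ with spread $L$, then Algorithm \ref{alg:round} returns a discrete allocation $Z$ with
\[
u_i(Z_i)\ge\frac{W_i}{8+L}-c_i(y)-\mu_i\qquad\text{for every agent } i .
\]
In particular:
\begin{enumerate}
\item[(a)] For every $y$, there is a discrete allocation with $u_i(Z_i)\ge g_i(y)/15-c_i(y)-\mu_i$ for all $i$.
\item[(b)] If $g_i(S)\ge W_i$ whenever $y_{iS}>0$, there is a discrete allocation with $u_i(Z_i)\ge W_i/9-c_i(y)-\mu_i$ for all $i$.
\end{enumerate}
If every object is a good for every agent, the same holds for partial $y$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:share}, the loop only increases shares, and afterwards the shares of each object sum to $1$. The equality $\sum_i x_{io}=1$ is needed only for objects that are bads for everyone, which justifies the last sentence of the theorem.

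An agent holds a share of one of her bads only if it is a bad for everyone, and that share is $x_{io}$. Hence
\[
\sum_o w_{io}z_{io}\;\ge\;\frac{W_i}{8+L}-c_i(y).
\]
For $o\in G_i$ we have $0\le w_{io}=a_{io}\le g_i(\{o\})$, and for $o\notin G_i$ we have $w_{io}=-c_{io}$. So $|w_{io}|\le\mu_i$. Finally, $u_i(Z_i)\ge w_i(Z_i)$, because $g_i(Z_i)\ge a_i(Z_i)$. The bound now follows from Lemma \ref{lem:additive}.

Parts (a) and (b) are the two cases listed after \eqref{eq:support}. For (a), note that $\frac34\cdot\frac1{11}\ge\frac1{15}$.
\end{proof}

Unlike the additive algorithm of \cite{JS23}, Algorithm \ref{alg:round} is not claimed to return a Pareto-optimal allocation. A discrete allocation that meets the same bounds and is Pareto-optimal among discrete allocations does exist, since the bounds survive Pareto improvements.

\subsubsection{Run time of Algorithm \ref{alg:round}}
There is at most one option for each nonzero entry of $y$, and each entry requires one clause query. The shares $z_{io}$ are piecewise quadratic expressions in rational data. So, by Corollary \ref{cor:det} and Lemma \ref{lem:additive}, Algorithm \ref{alg:round} runs in deterministic polynomial time. Applying it to an optimal solution of (*) gives the following.

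\begin{corollary}
\label{cor:egal}
With demand and clause queries, one can compute in deterministic polynomial time a discrete allocation $Z$ such that, for every agent $i$,
\[
u_i(Z_i)\;\ge\;\max_y\,\min_{k\in A}\big(g_k(y)/15-c_k(y)\big)-\mu_i ,
\]
where $y$ ranges over all fractional allocations. If there are no bads, then $u_i(Z_i)\ge\OPT/15-\mu_i$.
\end{corollary}

\subsection{Two further applications}
\label{sub:applications}
Throughout this subsection, every object is a good for every agent.

\subsubsection{Matchings in non-uniform hypergraphs}
In the setting of \cite{BGR20}, each agent has a list of bundles, or hyperedges, of arbitrary sizes. She wants a large part of one of them.

\begin{theorem}
\label{thm:hyper}
Suppose each agent has a list of $\ell\ge1$ nonempty bundles, and each object lies in at most $\ell$ bundles over all the lists. In deterministic polynomial time one can find a bundle $S_i$ from each list, and pairwise disjoint sets $K_i\subseteq S_i$, with $|K_i|\ge\lfloor|S_i|/9\rfloor$.
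\end{theorem}

\begin{proof}
Let $y_i$ be uniform on the list of $i$. Then $y$ is a partial fractional allocation. For each listed bundle $S$, give $i$ the clause that equals $1/|S|$ on $S$ and zero elsewhere. This clause attains $g_i(S)=1$, and we use it for the option $(i,S)$.

Lemma \ref{lem:share}, with $W_i=1$ and $L=1$, gives bundles $S_i$ and shares with $\sum_{o\in S_i}z_{io}\ge|S_i|/9$ and $\sum_i z_{io}\le1$. So the demands $\lfloor|S_i|/9\rfloor$ can be met fractionally, with each agent $i$ using only objects of $S_i$. By integrality of network flows, they can be met with whole objects.
\end{proof}

\subsubsection{The restricted Santa Claus problem}
Call an instance \emph{restricted} if there are numbers $v_o$ such that $g_i(\{o\})\in\{0,v_o\}$ for all $i$ and $o$. This includes the usual model, in which $g_i(S)=f(S\cap\Gamma_i)$ for a common function $f$ and sets $\Gamma_i\subseteq O$. It also allows agents to disagree on the values of larger bundles. For restricted instances the one-object term can be removed, using the clustering method of Bansal and Sviridenko \cite{BS06}.

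\begin{theorem}
\label{thm:santa}
For restricted instances with XOS valuations, a discrete allocation with $g_i(Z_i)\ge\OPT/50$ for all $i$ can be computed in deterministic polynomial time, using demand and clause queries.
\end{theorem}

\begin{proof}
Fix an integer $T\ge1$. Call an object \emph{big} if $v_o\ge T/50$, and \emph{small} otherwise.

\emph{The linear system.}
Take a variable $b_{io}\ge0$ for each agent $i$ and big object $o$ with $g_i(\{o\})=v_o$, and a variable $y_{iS}\ge0$ for each agent $i$ and bundle $S$ of small objects. Require
\begin{align*}
\tag{**}
&\sum_o b_{io}+\sum_S y_{iS}=1 &&\text{for all } i\in A,\\
&\sum_S y_{iS}\big(g_i(S)-T\big)\ge0 &&\text{for all } i\in A,\\
&\sum_i b_{io}\le1 &&\text{for all big } o,\\
&\sum_i\sum_{S\ni o}y_{iS}\le1 &&\text{for all small } o .
\end{align*}
If $T\le\OPT$, an egalitarian allocation yields a solution. An agent who holds a big object of positive value to her keeps only that object. Every other agent discards her big objects, on which all her clauses vanish.

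As in Section \ref{sub:fractional}, the dual constraints can be separated by demand queries, here with prohibitive prices on big objects. So (**) can be solved, or found infeasible, in polynomial time. Infeasibility certifies that $T>\OPT$. Hence binary search either shows that $\OPT=0$, or finds an integer $T\ge\OPT$ together with a solution of (**). We round this solution so that every agent gets at least $T/50$.

\emph{Clusters.}
Shift $b$ alternately up and down along cycles of its support, until the support is a forest. This preserves the sum at every agent and every object. Root each tree that contains an agent at one of its agents. Call agent $k$ \emph{attached} if she has a parent object $o$ and $b_{ko}>1/2$. Each object has at most one attached child.

Each unattached agent starts a \emph{cluster}, and each attached agent joins the cluster of her grandparent. A cluster \emph{owns} the child objects of its members, so no object is owned twice. In a cluster $Q$, the parents of the attached members are $|Q|-1$ distinct objects owned by $Q$. Viewing each of them as an edge between its parent and its attached child, we get a spanning tree of $Q$. Orienting this tree away from any one member gives each of the other members a distinct big object of value at least $T/50$ to her.

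It therefore suffices to satisfy one member of each cluster by other means. If $Q$ owns a further object, give that object to its parent. Otherwise call $Q$ \emph{needy}. The $b$-mass of a needy cluster comes from its $|Q|-1$ objects, and from the parent object, if any, of its unattached member. The latter contributes at most $1/2$. Hence
\[
s_Q:=\sum_{i\in Q}\sum_S y_{iS}\;\ge\;|Q|-(|Q|-1)-\tfrac12=\tfrac12 .
\]

\emph{Small objects.}
Treat each needy cluster $Q$ as one agent, with the XOS valuation $g_Q=\max_{i\in Q}g_i$ on the small objects. Give each bundle $S$ probability $\sum_{i\in Q}y_{iS}/(2s_Q)$. These probabilities sum to $1/2$; put the other half on the empty bundle. Since $2s_Q\ge1$, this defines a partial fractional allocation of the small objects.

By (**), the expected value of $Q$ is at least $T/2$. Bundles worth less than $T/5$ contribute at most $\frac12\cdot\frac T5$ to it. So the targets $W_Q=2T/5$ are supported with spread $L=2$. Theorem \ref{thm:main} gives disjoint bundles $Z_Q$ of small objects with
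\[
g_Q(Z_Q)\;\ge\;\frac{2T/5}{10}-\frac T{50}=\frac T{50}.
\]
Give $Z_Q$ to a member of $Q$ who attains this value, and give the other members big objects as above. Any remaining objects can be allocated arbitrarily.
\end{proof}

\subsection{Limits and open questions}
\label{sub:limits}
Three standard examples explain the form of Theorem \ref{thm:main}.

First, the one-object term is needed. If two agents share a single good fractionally, one of them must end up with nothing.

Second, a multiplicative loss is needed (compare \cite{Feige09}). Let $O=[n]^n$, and let $g_i(S)=\max_{t\in[n]}|\{o\in S:o_i=t\}|$. Let $y_i$ be uniform on the $n$ slices $\{o:o_i=t\}$, so that $g_i(y)=n^{n-1}$ and $\mu_i=1$. Any choice of one slice per agent covers exactly $n^n-(n-1)^n$ objects. So in every discrete allocation, some agent gets at most $(1-(1-1/n)^n)\,g_i(y)$. No fraction above $1-1/e$ can therefore be guaranteed, even at a loss of any fixed number of objects.

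Third, the costs cannot be allowed to be submodular (compare \cite{LWZ23}). Take the same objects and the same $y$, and let $c_i(S)$ be the number of distinct $i$-th coordinates in $S$. Each slice and each single object costs $1$. If every agent $i$ had cost less than $n$, her bundle would miss some coordinate value $t_i$, and the object $(t_1,\ldots,t_n)$ would be unallocated. So some agent has cost $n$.

We leave the following questions open.
\begin{itemize}
\item What is the best fraction in Theorem \ref{thm:main}(a)? It lies between $1/15$ and $1-1/e$.
\item Can the constant $4$ in \eqref{eq:ahead} be lowered?
\item Does Theorem \ref{thm:main}(a) hold, with some constant, for all monotone subadditive valuations of goods? Our harms are defined by clauses, so the proof does not cover this case.
\end{itemize}

\section{Related Work}
\label{sec:related}
Lenstra, Shmoys and Tardos \cite{LST90} introduced rounding with a loss of one object, for scheduling on unrelated machines. Bez\'akov\'a and Dani \cite{BD05} carried it over to goods. Jacobovich and Segal-Halevi \cite{JS23} gave the version for mixed signs that serves as our last step. Removing the one-object term appears to be hard even for additive goods: a subpolynomial approximation of the egalitarian value in polynomial time would give one for Directed Steiner Tree \cite{DST26}.

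Chekuri, Kulkarni, Mehta and Vondr\'ak \cite{CKMV25} cancel cycles for monotone submodular valuations without decreasing any agent's multilinear extension, and then lose one good per agent. For that class their constants are better than ours, and they need only value queries. Their method relies on a convexity property of the multilinear extension that XOS valuations do not have.

Bansal and Sviridenko \cite{BS06} introduced the clustering used in Theorem \ref{thm:santa}. For restricted additive valuations, constant integrality gaps were proved by Feige \cite{Feige08} and by Asadpour, Feige and Saberi \cite{AFS12}. Haeupler, Saha and Srinivasan \cite{HSS11} obtained a constant factor in polynomial time. These arguments use the fact that all relevant bundles have about the same size, in a measure common to all agents.

Bamas, Garg and Rohwedder \cite{BGR20} dropped this uniformity, and proved a version of Theorem \ref{thm:hyper} with $O(\log\log m)$ in place of $9$. In \cite{BGR21} they used it to approximate the restricted Santa Claus problem with a common submodular function within a doubly logarithmic factor, using value queries. Theorem \ref{thm:santa} has a constant factor and covers a wider class of valuations, but uses stronger queries.

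Several constant-factor results for XOS valuations concern other objectives. Feige \cite{Feige09} rounds a fractional allocation so that each agent keeps a $1-1/e$ fraction of her value in expectation. Dobzinski, Li, Rubinstein and Vondr\'ak \cite{DLRV24} obtain a constant factor for the geometric mean of the values, even for subadditive valuations. Ghodsi et al.\ \cite{GHSSY18} give every agent a constant fraction of her maximin share, and Feige and Grinberg \cite{FG25} do so for the anyprice share with unequal entitlements. These shares correspond to fractional allocations in which each agent holds the same fraction of every object. Theorem \ref{thm:main} allows arbitrary marginals, as the egalitarian objective requires.

Finally, the idea of redrawing until no constraint is violated comes from Moser and Tardos \cite{MT10}. Redrawing only part of a violated constraint was developed by Harris and Srinivasan \cite{HS19}, whose bounds for packing constraints depend on the total effect that one choice has on the constraints. Condition \eqref{eq:rows} places no limit on that effect. When harm is $4$ times the adjacency relation of a graph of maximum degree $d$, Theorem \ref{thm:queue} yields an independent transversal for parts of size $4d$. This matches the local-lemma bound of Bissacot et al.\ \cite{BFPS11}, while Haxell \cite{Haxell01} proved the better bound $2d$ for that special case. We have not found the weighted, asymmetric statement of Theorem \ref{thm:queue}, or its proof by reserves, in earlier work.

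\newpage
\begin{thebibliography}{99}

\bibitem{AFS12}
A.~Asadpour, U.~Feige and A.~Saberi.
Santa Claus meets hypergraph matchings.
\emph{ACM Transactions on Algorithms} 8(3), 2012.

\bibitem{BGR20}
\'E.~Bamas, P.~Garg and L.~Rohwedder.
The combinatorial Santa Claus problem or: how to find good matchings in non-uniform hypergraphs.
arXiv:2007.09116, 2020.

\bibitem{BGR21}
\'E.~Bamas, P.~Garg and L.~Rohwedder.
The submodular Santa Claus problem in the restricted assignment case.
\emph{ICALP}, 2021.

\bibitem{BS06}
N.~Bansal and M.~Sviridenko.
The Santa Claus problem.
\emph{STOC}, 2006.

\bibitem{BD05}
I.~Bez\'akov\'a and V.~Dani.
Allocating indivisible goods.
\emph{ACM SIGecom Exchanges} 5(3), 2005.

\bibitem{BFPS11}
R.~Bissacot, R.~Fern\'andez, A.~Procacci and B.~Scoppola.
An improvement of the Lov\'asz local lemma via cluster expansion.
\emph{Combinatorics, Probability and Computing} 20(5), 2011.

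\bibitem{CKMV25}
C.~Chekuri, P.~Kulkarni, R.~Mehta and J.~Vondr\'ak.
Cycle cancellation for submodular fractional allocations and applications.
arXiv:2511.21099, 2025.

\bibitem{DLRV24}
S.~Dobzinski, W.~Li, A.~Rubinstein and J.~Vondr\'ak.
A constant-factor approximation for Nash social welfare with subadditive valuations.
\emph{STOC}, 2024.

\bibitem{Feige08}
U.~Feige.
On allocations that maximize fairness.
\emph{SODA}, 2008.

\bibitem{Feige09}
U.~Feige.
On maximizing welfare when utility functions are subadditive.
\emph{SIAM Journal on Computing} 39(1), 2009.

\bibitem{FG25}
U.~Feige and V.~Grinberg.
Fair allocations with subadditive and XOS valuations.
\emph{EC}, 2025.

\bibitem{GHSSY18}
M.~Ghodsi, M.~HajiAghayi, M.~Seddighin, S.~Seddighin and H.~Yami.
Fair allocation of indivisible goods: improvements and generalizations.
\emph{EC}, 2018.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
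\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{HSS11}
B.~Haeupler, B.~Saha and A.~Srinivasan.
New constructive aspects of the Lov\'asz local lemma.
\emph{Journal of the ACM} 58(6), 2011.

\bibitem{HS19}
D.~G.~Harris and A.~Srinivasan.
The Moser--Tardos framework with partial resampling.
\emph{Journal of the ACM} 66(5), 2019.

\bibitem{Haxell01}
P.~E.~Haxell.
A note on vertex list colouring.
\emph{Combinatorics, Probability and Computing} 10(4), 2001.

\bibitem{DST26}
Improving the state-of-the-art for Directed Steiner Tree is not harder than for Santa Claus or Directed Telephone Multicast.
arXiv:2612.28993, 2026.

\bibitem{JS23}
I.~Jacobovich and E.~Segal-Halevi.
Efficient almost-egalitarian allocation of goods and bads.
arXiv:2308.15199, 2023.

\bibitem{LST90}
J.~K.~Lenstra, D.~B.~Shmoys and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
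\emph{Mathematical Programming} 46, 1990.

\bibitem{LWZ23}
B.~Li, F.~Wang and Y.~Zhou.
Fair allocation of indivisible chores: beyond additive costs.
\emph{NeurIPS}, 2023.

\bibitem{MT10}
R.~A.~Moser and G.~Tardos.
A constructive proof of the general Lov\'asz local lemma.
\emph{Journal of the ACM} 57(2), 2010.

\end{thebibliography}

\end{document}
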